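\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\sI}{\mathsf{I}}
\allowdisplaybreaks

\title{\LARGE\bf The Data-Rate Price of Acknowledgment-Free Control under Cumulative Denial-of-Service: Three Sharp Asymptotic Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many bits it costs to stabilize a noise-free linear plant without acknowledgments (ACKs) when its input and output channels suffer separate Denial-of-Service (DoS) attacks. The attacks occupy at most fractions $\alpha$ and $\gamma$, respectively, of the time elapsed since start-up. The input channel carries $R$ bits per period, the output alphabet is finite but as large as needed, and the plant has entropy $H$. With ACKs, the largest possible ratio $H/R$ is $1-\alpha$. Without them, we determine this ratio asymptotically along all four sides of the square of parameters $(\alpha,\gamma)$. As $\gamma\to1$ or $\alpha\to1$, it is asymptotic to the root $\beta\in(0,1)$ of $1-\beta+\beta\ln\beta=\alpha$. The same $\beta$ is the exact limit, for every $\alpha$, for controllers whose transmissions do not depend on input losses. For $\alpha\ll\gamma$ the ratio is $1-(1+o(1))\sqrt{2\alpha\gamma}$. For $\gamma\ll1-\alpha$ and $\alpha\ge(1-1/e)\gamma$ it is $1-\alpha-(1+o(1))\gamma/e$. The necessary conditions hold for all deterministic causal protocols, packet sizes and DoS frequency bounds. The matching protocols use a decoder with memory, and require either long packets or infrequent attacks.
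\end{abstract}

\begin{IEEEkeywords}
Denial-of-Service attacks, data-rate theorem, acknowledgment-free protocol, deadbeat control, entropy inequalities.
\end{IEEEkeywords}

\section{Introduction}

A feedback loop closed over a digital network must deliver information as fast as the plant creates uncertainty. Over a reliable channel, the rate has to exceed the entropy $H$ of the plant \cite{TM,NFZE}. Over a channel exposed to Denial-of-Service (DoS) attacks, commonly described by bounds on their frequency and duration \cite{DPT}, some of the bits never arrive. The resulting trade-off between rate and resilience has been studied for state feedback \cite{Feng}, output feedback \cite{Wakaiki} and nonlinear plants \cite{Shi}. These designs use acknowledgments (ACKs), so that the sender knows what the receiver has. If a fraction $\alpha$ of the packets may be lost, a rate just above $H/(1-\alpha)$ is then enough.

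Liu, Sun, Wang, Bullo and Chen \cite{Liu} showed that ACKs can be removed. They combine a deadbeat controller with a transmission protocol built on the controllability index, and treat two cases. In the first, both channels are always attacked together. In the second, the input channel is ideal, and the encoder recognizes an attack from the input. They leave more general ACK-free designs as an open direction. Sufficient conditions for switched systems have since been given in \cite{Zhao}.

In both cases of \cite{Liu}, the loop itself tells the sender about a loss. This agrees with the principle that the plant can serve as a feedback link for the channel \cite{SM,MS}. That link, however, reaches the controller through the output channel, which can be attacked too. If the two channels need not fail together, the controller spends long periods unable to tell which of its packets arrive. The goal of this paper is to find the data rate that this uncertainty costs.

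Existing results on channels without reliable feedback do not give this rate. Estimation over finite-state erasure channels is treated in \cite{SFN}, and random erasures with unreliable feedback in \cite{Sahai}. The DoS model of \cite{Wakaiki,Liu} is of neither type. It counts attacks from time zero, so the attacker can save its budget and spend it on arbitrarily long bursts. Closer in spirit are the unbounded codes of \cite{EZ}. For binary codes with relative distance $\varepsilon$ on all long prefixes and no feedback, that work shows that the rate loss is of order $\sqrt{\varepsilon}$, up to a slowly growing factor.

The contributions are as follows. Let $\alpha$ and $\gamma$ bound the fractions of attacked input and output transmissions, and let $\cC(\alpha,\gamma)$ be the largest ratio of $H$ to the input rate $R$ that allows ACK-free stabilization. Throughout, the plant is noise-free, the output alphabet may be any finite set, and the decoder may have memory. Sufficiency is proved when packets are long or attacks are infrequent, while necessity needs neither.
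\begin{itemize}
\item[\textbf{c1)}] If the controller's transmissions do not depend on input losses, the exact boundary of stabilizability is
\begin{equation}\label{eq:law}
\alpha=1-\frac HR-\frac HR\ln\frac RH ,
\end{equation}
in place of $\alpha=1-H/R$. The same curve is the limiting boundary for \emph{all} protocols as $\gamma\to1$. It also gives the leading term of $\cC$ as $\alpha\to1$ for each fixed $\gamma$ (Thm.~\ref{th:1}).
\item[\textbf{c2)}] If $\alpha\ll\gamma$, then $1-\cC\sim\sqrt{2\alpha\gamma}$ (Thm.~\ref{th:2}). So for any fixed $\gamma$, a small rate margin $\varepsilon$ tolerates an input duty cycle of about $\varepsilon^2/(2\gamma)$, compared with $\varepsilon$ when ACKs are available.
\item[\textbf{c3)}] If $\gamma\ll1-\alpha$ and $\alpha\ge(1-1/e)\gamma$, then $1-\alpha-\cC\sim\gamma/e$ (Thm.~\ref{th:3}). This covers two channels with the same small duty cycle.
\end{itemize}
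At a general interior point $(\alpha,\gamma)$ we obtain explicit bounds on $\cC$, but not its exact value.

All the necessary conditions come from one inequality (Lem.~\ref{lem:test}), which averages over random attacks that are nested across deadlines. Its proof uses Shearer's entropy inequality \cite{CGFS}. It also removes the information due at successive deadlines one piece at a time, as in the converses for priority encoding \cite{PET}, harmonic broadcasting \cite{ES} and streaming erasure codes \cite{Tekin,LH}. Our protocols borrow the separate coding of layers from \cite{PET,Tekin,LH}, the harmonic division of bandwidth from \cite{JT}, signaling through the plant from \cite{SM,MS}, and deadbeat action within one period from \cite{Liu}.

\emph{Notation:} $|\cdot|$ is the maximum norm of a vector, the cardinality of a set of integers, or the length of a union of intervals. We write $a^+:=\max\{a,0\}$ and $\log:=\log_2$. Entropy, differential entropy and mutual information are $\sH$, $\sh$ and $\sI$. The Lambert function $W$ is the inverse of $w\mapsto we^w$ on $[0,\infty)$.

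\section{Preliminaries and Problem Formulation}

\subsection{Problem formulation}

Consider the plant
\begin{equation}\label{eq:plant}
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x(t)\in\mathbb R^{n_x}.
\end{equation}
Slot $q=0,1,\dots$ is the interval $[q\Delta,(q+1)\Delta)$, and $x_q:=x(q\Delta)$, $y_q:=y(q\Delta)$. As in \cite{Liu}, the input is held constant on $\eta$ subintervals of length $\delta=\Delta/\eta$. Let $A_d:=e^{A\delta}$, $B_d:=\int_0^\delta e^{As}B\,ds$ and $F:=A_d^\eta$. The entropy of the plant is
\[
H:=\sum_{i=1}^{n_x}\big(\log|\lambda_i(F)|\big)^+ .
\]

\begin{assumption}[Plant]\label{as:1}
The matrix $[B_d,\dots,A_d^{\eta-1}B_d]$ has rank $n_x$, the pair $(C,F)$ is observable, and $H>0$.
\end{assumption}

\begin{assumption}[Initial state bound]\label{as:2}
A constant $E_0>0$ with $|x_0|\le E_0$ is known.
\end{assumption}

By As.~\ref{as:1}, $x_{q+1}=Fx_q+v_q$, where any vector $v_q$ can be produced by inputs that are linear in $v_q$.

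A \emph{protocol} consists of three deterministic causal devices, given by Borel maps, which act in the following order in slot $q$.
\begin{enumerate}
\item The \emph{sensor} sends a letter that depends on $y_0,\dots,y_q$ over the output channel. The designer chooses its finite alphabet.
\item The \emph{controller} sends a word of $R\in\mathbb N$ bits over the input channel. The word depends on all that the controller has received.
\item The \emph{decoder} chooses the $\eta$ inputs of the slot from all that it has received.
\end{enumerate}
There is no other link, and in particular there are no ACKs.

\subsection{Denial-of-Service attack}

Let $\cD_u$ and $\cD_y$ be the sets of slots in which the input and the output channel are attacked. A transmission in an attacked slot is lost. Its receiver notices the loss, and its sender does not. We impose the model of \cite{Wakaiki,Liu} on each channel, without requiring $\cD_u=\cD_y$.

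\begin{assumption}[DoS frequency]\label{as:3}
For known $\kappa_f\ge0$ and $\nu_f\ge2$ and all $q$, each of $\cD_u$ and $\cD_y$ has at most $\kappa_f+q/\nu_f$ off/on switches in $[0,q)$.
\end{assumption}

\begin{assumption}[DoS duration]\label{as:4}
For known $\kappa_d\ge0$ and $\alpha,\gamma\in(0,1)$ and all $q$,
\[
|\cD_u\cap[0,q)|\le\kappa_d+\alpha q,\qquad |\cD_y\cap[0,q)|\le\kappa_d+\gamma q .
\]
\end{assumption}

Such attacks are called \emph{admissible}. In the notation of \cite{Liu}, $\alpha$ and $\gamma$ are the values of $1/\nu_d$ for the two channels. A protocol \emph{stabilizes} the plant if there are $c,\sigma>0$ such that $|x(t)|\le ce^{-\sigma t}E_0$ for all $t\ge0$, all $|x_0|\le E_0$ and all admissible attacks. It \emph{bounds} the plant if this holds with $\sigma=0$.

\subsection{Rate efficiency}

\begin{definition}\label{def:C}
A number $\rho$ is \emph{achievable} for $(\alpha,\gamma)$ if there is an $R_0$ with the following property. Whenever As.~\ref{as:1}--\ref{as:4} hold, $H\le\rho R$ and $R\nu_f\ge R_0$, some protocol stabilizes the plant. Let $\cC_-(\alpha,\gamma)$ be the supremum of the achievable numbers.

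Let $\cC_+(\alpha,\gamma)$ be the supremum of $H/R$ over all plants and all $R,E_0,\kappa_d,\kappa_f,\nu_f$ for which some protocol bounds the plant.
\end{definition}

Clearly $\cC_-\le\cC_+$. \emph{Every statement about $\cC$ below is asserted for both $\cC_-$ and $\cC_+$.} An upper bound on $\cC$ is therefore a necessary condition for every plant, packet size and frequency bound. A lower bound is a sufficient condition for every plant once $R\nu_f$ is large.

A protocol is \emph{blind} if, for each $x_0$ and admissible $\cD_y$, the controller sends the same words under all admissible $\cD_u$. Restricting Def.~\ref{def:C} to blind protocols defines $\cC^{\rm b}$.

\begin{remark}
With ideal ACKs on the input channel, the corresponding limit is $1-\alpha$. The controller can repeat each word until it arrives, and a single late burst leaves only about $(1-\alpha)qR$ bits delivered by slot $q$; compare \cite{Feng}. Thus $1-\alpha-\cC$ is the price of having no ACKs.
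\end{remark}

\section{Heavy Attacks at One Channel}

This section develops a method for building protocols and a method for building attacks. It then shows that they meet on the curve \eqref{eq:law}.

\subsection{Controller architecture}

The controller streams the digits of the initial state to the decoder. We describe how it divides its words among the digits by a fluid model, in which a \emph{level} $\ell>0$ stands for a position in the digit string.

Let $\cD$ be a set of \emph{lost} slots and $\cU$ a set of \emph{uninformed} slots. All slots outside $\cU$ are \emph{informed}. A \emph{schedule} chooses in slot $q$ a density $w_q\ge0$ on the levels. Its choice may depend on $\cU\cap[0,q]$, and on $\cD\cap[0,q')$ for every informed $q'\le q$. Level $\ell$ is \emph{complete} at time $n$ if
\[
\sum_{q<n,\ q\notin\cD}w_q(\ell)\ge1 .
\]

\begin{definition}
A number $\rho\in(0,1]$ is \emph{schedulable} for $(\alpha,\gamma)$ if there is a $\Lambda$ with the following property. For every $\kappa\ge0$ there are $\ell_0\ge1$ and a schedule such that, whenever
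\begin{equation}\label{eq:fluid}
|\cD\cap[0,n)|\le\kappa+\alpha n,\qquad|\cU\cap[0,n)|\le\kappa+\gamma n\qquad\text{for all }n,
\end{equation}
each $w_q$ has integral at most $1$ and vanishes above $\Lambda(q+\ell_0)$, and almost every level in $(\ell_0,\rho n]$ is complete at time $n$, for all $n$.
\end{definition}

We use the existence of tree codes \cite{Schulman}. For every finite input alphabet and every $\vartheta<1$, there is a causal letter-by-letter encoding into a finite alphabet with the following property. If two strings first differ at position $i$, then for every $q\ge i$ their encodings differ in at least $\vartheta(q-i+1)$ of the positions $i,\dots,q$.

\begin{lemma}\label{lem:sched}
Let $\rho$ be schedulable for $(\alpha',\gamma')$, where $\alpha<\alpha'<1$ and $\gamma<\gamma'<1$. Then every $\rho'<\rho$ is achievable for $(\alpha,\gamma)$. If the schedule does not depend on $\cD$ and $\cU$, the protocol is blind and $R_0$ does not depend on $\gamma$.
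\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ with $\rho'':=\rho(1-\varepsilon)/(1+\varepsilon)>\rho'$. Given $H\le\rho'R$, fix $H'\in(H,\rho''R)$. The decoder applies no input in the first $n_x$ slots, after which the sensor knows the state by observability. Move the time origin there. This changes only $E_0$, $\kappa_d$ and $\kappa_f$.

\emph{Step 1: Digits.} Use real Jordan coordinates for $F$. Give coordinate $i$, with eigenvalue $\lambda_i$, the share $h_i:=(\log|\lambda_i|)^++(H'-H)/n_x$. Expand each coordinate of $x_0$ in binary within its known range. Merge the expansions into one string, ordering digit $k$ of coordinate $i$ by $k/h_i$. The first $\lfloor H'q\rfloor$ digits include $\lfloor h_iq\rfloor$ digits of each coordinate $i$. They therefore define an estimate $\hat x_q$ of $x_0$ for which $F^{q}(x_0-\hat x_q)$ decays exponentially, uniformly in $x_0$.

\emph{Step 2: Deadbeat action.} Steps 3--5 give a $q_0$ such that the decoder has these digits before slot $q$, for all $q\ge q_0$. Reset $\hat x_q:=0$ for $q<q_0$. Let $\chi_q:=1$ if $q\notin\cD_u$ and $\chi_q:=0$ otherwise. Fix a vector $\bar v$ with $C\bar v\ne0$. The decoder knows the forced response $x_q-F^qx_0$ and can move it anywhere in one slot. It chooses $v_q$ so that
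\begin{equation}\label{eq:db}
x_{q+1}=F^{q+1}(x_0-\hat x_q)+2^{-q}\chi_qE_0\bar v .
\end{equation}
Then $x_q$ and $v_q=x_{q+1}-Fx_q$ decay exponentially, and so does $x(t)$. The sensor knows $x_0$ and $\hat x_q$, so it reads $\chi_q$ from $y_{q+1}$. The words sent up to slot $q$ will use only $\chi_0,\dots,\chi_{q-1}$. Hence the digits and these readings are both correct, by induction on $q$.

\emph{Step 3: Output channel.} Choose $\vartheta<1$ with $\gamma_1:=\gamma/\vartheta<\gamma'$. In slot $q$ the sensor feeds $\chi_{q-1}$ (with $\chi_{-1}:=0$) and the next $K$ digits into a tree code of distance $\vartheta$. The integer $K$ is fixed in Step 5.

Call $q$ uninformed if, for some $i\le q$, at least a fraction $\vartheta$ of the slots $i,\dots,q$ lie in $\cD_y$. The controller can check this. In an informed slot, the tree code lets it recover everything the sensor has fed in so far.

The uninformed slots in $[0,n)$ can be covered by disjoint intervals of the above kind, chosen from right to left. There are thus at most $\kappa_d/\vartheta+\gamma_1n$ of them. Moreover, every slot of $\cD_y$ is uninformed, and an uninformed slot outside $\cD_y$ follows another uninformed slot. Each maximal run of uninformed slots therefore starts at an off/on switch of $\cD_y$.

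\emph{Step 4: From densities to words.} Suppose that the schedule is run with words of $R'$ bits and that \eqref{eq:fluid} holds for $(\alpha',\gamma')$. Put $\ell_j:=\ell_0(1+\varepsilon)^j$. Layer $j\ge1$ consists of the levels in $(\ell_{j-1},\ell_j]$. It has deadline $T_j:=\lceil\ell_j/\rho\rceil$ and carries the next $k_j:=\lfloor(1-\varepsilon)R'(\ell_j-\ell_{j-1})\rfloor$ digits, layer 1 starting with the first digit.

Call layer $j$ active in slot $q$ if $q<T_j$ and $\ell_{j-1}<\Lambda(q+\ell_0)$. In that case
\[
\rho(q+\ell_0)/2\le\ell_j\le(1+\varepsilon)\Lambda(q+\ell_0).
\]
So at most $J=J(\varepsilon,\rho,\Lambda)$ layers are active at once.

Let $b:=\lceil\log(R'+1)\rceil$. For layer $j$, fix a binary linear map from $k_j$ bits to an array with $T_j$ rows of $R'$ bits, such that any choice of row prefixes of total length at least $k_j+bT_j$ determines the argument. Such a map exists, because a uniformly random one fails with probability at most
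\[
(R'+1)^{T_j}(2^{k_j}-1)2^{-k_j-bT_j}<1 .
\]
In slot $q$ the controller sends, for each active layer $j$, the first $\lfloor(R'-Jb)\int_{\ell_{j-1}}^{\ell_j}w_q\rfloor$ bits of row $q$. It lists these lengths in a header of $Jb$ bits.

By time $T_j$ the decoder has at least $(R'-Jb)(\ell_j-\ell_{j-1})-T_j$ bits of layer $j$. This is enough if
\[
(\varepsilon R'-Jb)(\ell_j-\ell_{j-1})\ge(b+1)T_j .
\]
Since $T_j\le2\ell_j/\rho$ and $b=O(\log R')$, this holds for all $j$ once $R'\ge R_1=R_1(\varepsilon,\rho,\Lambda)$. The decoder then has the first $\rho''R'n-O(\log n)$ digits at time $n$.

\emph{Step 5: Frames.} Let $m:=\lceil R_1/R\rceil$, and choose $q_1$ with $(1-\gamma_1)q_1\ge1+\kappa_d/\vartheta$. Group the slots from $q_1$ on into frames of $m$ slots. Apply Step 4 with frames in place of slots and $R'=mR$. A frame is lost if it meets $\cD_u$, and informed if its first slot is informed.

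If $m=1$, then \eqref{eq:fluid} holds for $(\alpha,\gamma_1)$ and some $\kappa$. If $m>1$, note that a run of $s$ slots meets at most $s/m+2$ frames. By As.~\ref{as:3} and Step 3, \eqref{eq:fluid} then holds for $(\alpha+2m/\nu_f,\gamma_1+2m/\nu_f)$. Here $2m/\nu_f\le4R_1/(R\nu_f)$, so \eqref{eq:fluid} holds for $(\alpha',\gamma')$ once $R\nu_f\ge R_0$. In both cases $\kappa$, and hence $\ell_0$, is independent of $K$.

At the start of frame $n$ the controller has at least $K(1+(1-\gamma_1)n)$ digits. It needs at most $(1+\varepsilon)\Lambda(n+\ell_0)mR$, so a large $K$ suffices. Before slot $q$ the decoder thus has $\rho''Rq-O(\log q)$ digits. This exceeds $H'q$ for all $q\ge q_0$, as Step 2 requires.

Finally, if the schedule ignores $\cD$ and $\cU$, the words depend on $x_0$ alone. The bound on uninformed frames is then not needed, so $R_0$ does not depend on $\gamma$.
\end{proof}

\subsection{Attack design}

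An attack will be specified on a continuous time scale. It consists of output blackouts, together with a probability of letting the input word at time $t$ through when the attacker aims at the deadline $T$.

\begin{definition}
Let $\tau>0$, and let $\cB\subset(0,\tau]$ be a finite union of intervals of the form $(a,b]$. Let $p:(0,\tau]\to[0,1]$ be a left-continuous step function, and let $\mu:[0,\tau]\to(0,\infty)$ be continuous and nonincreasing. Put
\[
\pi_T(t):=\min\Big\{1,\frac{p(t)\mu(t)}{\mu(T)}\Big\},\qquad0<t\le T\le\tau .
\]
These data form a \emph{test} if, for all $T\in(0,\tau]$,
\begin{itemize}
\item[(T1)] $|\cB\cap(0,T]|\le\gamma T$;
\item[(T2)] $\int_0^T(1-\pi_T(t))\,dt\le\alpha T$;
\item[(T3)] $[t,t']\subset\cB$ whenever $t\le t'\le T$, $0<\pi_T(t)<1$ and $p(t')>0$.
\end{itemize}
\end{definition}

Condition (T3) ensures that the controller cannot react to a random loss before the deadline.

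\begin{lemma}\label{lem:test}
If some protocol bounds the plant, then every test satisfies
\begin{equation}\label{eq:key}
H\int_0^\tau\mu(t)\,dt\le R\int_0^\tau p(t)\mu(t)\,dt .
\end{equation}
If the protocol is blind, (T2) alone implies \eqref{eq:key}.
\end{lemma}

\begin{proof}
\emph{Step 1: Blocks.} Shift the test to the right by $\varepsilon>0$, with $p=1$ and $\mu$ constant on $(0,\varepsilon]$. The right sides of (T1) and (T2) improve to $\gamma(T-\varepsilon)^+$ and $\alpha(T-\varepsilon)^+$. It suffices to prove \eqref{eq:key} for the shifted test and let $\varepsilon\to0$.

Take a partition $0=t_0<\dots<t_k=\tau$ that contains $\varepsilon$, the jumps of $p$ and the endpoints of the intervals of $\cB$. Write $p_i:=p(t_i)$, $\mu_i:=\mu(t_i)$ and $\pi_{j,i}:=\pi_{t_j}(t_i)$. For a large integer $m$, let $n_i:=\lceil mt_i\rceil$. Block $i$ consists of the slots $n_{i-1}\le q<n_i$.

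\emph{Step 2: Random attacks.} With $U_1,\dots,U_k$ independent and uniform on $(0,1)$, put
\[
S_j:=\{i\le j:U_i<\pi_{j,i}\}.
\]
The \emph{run of $S_j$} attacks the output channel on the blocks in $\cB$, and the input channel on the blocks $\{1,\dots,j\}\setminus S_j$. Call $S_j$ good if
\[
\sum_{i\le l,\ i\notin S_j}(t_i-t_{i-1})\le\alpha t_l-\alpha\varepsilon/2\qquad\text{for all $l\le j$ with }t_l\ge\varepsilon .
\]
Since $\pi_T(t)$ is nondecreasing in $T$, the mean of the left side is at most $\alpha(t_l-\varepsilon)+o(1)$ as the mesh tends to zero, uniformly in $j$ and $l$. Its variance is at most $\tau$ times the mesh. By Kolmogorov's maximal inequality, each $S_j$ is good with probability at least $1-\omega$, where $\omega\to0$ with the mesh.

For large $m$, the run of a good $S_j$ is admissible. Indeed, the slack of order $m\varepsilon$ absorbs the rounding, so As.~\ref{as:4} holds at the block ends, and between them by linearity. Each channel has at most $k$ bursts, none before slot $m\varepsilon$, which gives As.~\ref{as:3}.

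\emph{Step 3: One family of words.} Let $x_0=\xi$ be uniform on a small Euclidean ball about the origin in the unstable subspace of $F$. The \emph{reference run} attacks the output channel on $\cB$, and the input channel on the blocks with $p_i=0$. Let $X_i$ be the list of words that the controller sends in block $i$ of this run. It is a function of $\xi$, and $\sH(X_i)\le R(n_i-n_{i-1})$. Write $X_S:=(X_i)_{i\in S}$.

We claim that in the run of $S_j$, the words received before slot $n_j$ are exactly $X_{S_j}$. Let $i\le j$ be the first block with $p_i>0$ and $i\notin S_j$. If there is none, the two runs agree up to $n_j$. Otherwise they agree before block $i$, and $0<\pi_{j,i}<1$. Any later $i'\in S_j$ has $p_{i'}>0$. By (T3), the output channel is attacked throughout blocks $i,\dots,i'$. The controller thus has the same information in both runs during block $i'$, and it sends $X_{i'}$. This proves the claim.

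For a blind protocol, leave the output channel unattacked and let $X_i$ be the words common to all admissible input attacks. The claim then holds for good $S_j$ by definition.

\emph{Step 4: Information due at a deadline.} Let $F_u$ be the restriction of $F$ to the unstable subspace, so that $\log|\det F_u|=H$. With independent standard Gaussian vectors $V_j$, put
\[
Z_j:=F_u^{n_j}\xi+V_j,\qquad M_j:=(Z_1,\dots,Z_j).
\]
Below, $c_1,c_2,\dots$ do not depend on $j$ or $m$. If $\xi$ has covariance $s^2I$, the Gaussian bound on entropy gives
\[
\sI(\xi;M_j)\le\tfrac12\log\det\Big(I+s^2\sum_{i\le j}(F_u^{n_i})^\top F_u^{n_i}\Big)\le Hn_j+c_1 .
\]
For the second inequality, factor out $F_u^{n_j}$ on both sides and use $\sum_{l\ge0}\|F_u^{-l}\|^2<\infty$. It follows that
\[
\sh(Z_j\mid M_{j-1})\ge\sh(F_u^{n_j}\xi\mid M_{j-1})\ge H(n_j-n_{j-1})-c_2 .
\]
Now let $S$ be a good value of $S_j$. By Step 3, the unstable component of $x_{n_j}$ in its run equals $F_u^{n_j}\xi$ plus a function of $X_S$. This component is bounded, so $\sh(Z_j\mid M_{j-1},X_S)\le c_3$. Therefore
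\begin{equation}\label{eq:due}
\sH(X_S\mid M_{j-1})-\sH(X_S\mid M_j)=\sI(X_S;Z_j\mid M_{j-1})\ge H(n_j-n_{j-1})-c_4 .
\end{equation}
For all other $S$, the left side is nonnegative.

\emph{Step 5: Thinning.} Let $\Psi_j$ and $\Psi_j'$ be the averages of $\sH(X_S\mid M_j)$ and $\sH(X_S\mid M_{j-1})$ over the law of $S=S_j$, and let $\Psi_0:=0$. By \eqref{eq:due},
\begin{equation}\label{eq:lo}
\Psi_j'\ge\Psi_j+(1-\omega)H(n_j-n_{j-1})-c_4 .
\end{equation}
Given $S_j\setminus\{j\}=S$, the set $S_{j-1}$ is a random subset of $S$. It contains each $i\in S$ with probability $\pi_{j-1,i}/\pi_{j,i}\ge\mu_j/\mu_{j-1}$. For every $S'\subset S$, the chain rule gives
\[
\sH(X_{S'}\mid M_{j-1})\ge\sum_{i\in S'}\sH(X_i\mid X_{S\cap[1,i)},M_{j-1}).
\]
The average of the left side over $S'=S_{j-1}$ is therefore at least $(\mu_j/\mu_{j-1})\sH(X_S\mid M_{j-1})$. Since $j\in S_j$ with probability $p_j$, we obtain
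\begin{equation}\label{eq:hi}
\Psi_j'\le\frac{\mu_{j-1}}{\mu_j}\Psi_{j-1}+p_jR(n_j-n_{j-1}).
\end{equation}
Combine \eqref{eq:lo} and \eqref{eq:hi}, multiply by $\mu_j$, and sum over $j$. This yields
\[
0\le\mu_k\Psi_k\le\sum_{j=1}^k\mu_j(n_j-n_{j-1})\big(p_jR-(1-\omega)H\big)+kc_4\mu_0 .
\]
Divide by $m$ and let $m\to\infty$. Then let the mesh tend to zero to obtain \eqref{eq:key}.
\end{proof}

\subsection{Stability analysis}

The function $\beta\mapsto1-\beta+\beta\ln\beta$ decreases from $1$ to $0$ on $(0,1)$. Let $\beta(\alpha)$ be the point where it equals $\alpha$.

\begin{theorem}\label{th:1}
Consider system \eqref{eq:plant} under As.~\ref{as:1}--\ref{as:4}, with the efficiencies of Def.~\ref{def:C}.
\begin{itemize}
\item[i)] For all $\alpha,\gamma\in(0,1)$, $\cC^{\rm b}(\alpha,\gamma)=\beta(\alpha)$.
\item[ii)] For all $\alpha,\gamma\in(0,1)$,
\[
\beta(\alpha)\le\cC(\alpha,\gamma)\le\beta(\alpha)+\frac{1-\beta(\alpha)}{1+\ln\frac1{1-\gamma}} .
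\]
\item[iii)] For each fixed $\gamma$, $\cC(\alpha,\gamma)/\beta(\alpha)\to1$ as $\alpha\to1$.
\end{itemize}
\end{theorem}

Part iii) uses a test with a single blackout, which will be needed again in Sec.~\ref{sec:light}.

\begin{lemma}\label{lem:single}
If $(1-\alpha)(1-\gamma)\le a\le1-\gamma$, $0<b\le\gamma$ and $a+b\ge1-\alpha$, then
\[
\cC(\alpha,\gamma)\le\frac{1-\alpha}{1+\frac b{a+b}\ln\frac\gamma b} .
\]
\end{lemma}

\begin{proof}
Let $T_0:=(a+b)/(1-\alpha)\ge1$, $\tau:=(a+\gamma)/(1-\alpha)$ and $\cB:=(1-\gamma,1]$. Put $p:=1$ on $(0,a]$, $p:=b/\gamma$ on $\cB$, and $p:=0$ elsewhere. Put $\mu:=1$ on $[0,T_0]$ and $\mu(T):=b/((1-\alpha)T-a)$ on $[T_0,\tau]$.

Condition (T1) is clear. Condition (T3) holds because fractional values of $\pi_T$ occur only in $\cB$, and $p=0$ after $\cB$. Condition (T2) reads $\int_0^T\pi_T\ge(1-\alpha)T$. For $T\le T_0$ we have $\pi_T=p$, and the hypotheses give the inequality at the breakpoints $a$, $1-\gamma$, $1$ and $T_0$. For $T\ge T_0$ we have $\pi_T=((1-\alpha)T-a)/\gamma$ on $\cB$, and equality holds.

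Finally, $\int p\mu=a+b$ and $\int\mu=(a+b+b\ln(\gamma/b))/(1-\alpha)$. Apply Lem.~\ref{lem:test}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
\emph{Sufficiency.} Let $\alpha<\alpha'<\alpha''<1$ and $\beta:=\beta(\alpha'')$. Use the fixed schedule
\[
w_q(\ell):=\int_q^{q+1}\frac{\mathbf 1\{\beta t<\ell<t\}}{\ell\ln(1/\beta)}\,dt .
\]
Each $w_q$ has integral $1$ and vanishes above $q+1$. Level $\ell$ is served during $(\ell,T)$, where $T:=\ell/\beta$.

Suppose that \eqref{eq:fluid} holds with $\alpha'$, and let $\ell>\ell_0:=(\kappa+1)/(\alpha''-\alpha')$. The lost time in $(0,T)$ is at most $\kappa+1+\alpha'T\le\alpha''T$. By time $T$, level $\ell$ has thus received at least
\[
\frac{(1-\beta-\alpha'')T}{\beta T\ln(1/\beta)}=1 .
\]
So $\beta(\alpha'')$ is schedulable for $(\alpha',\gamma')$, for every $\gamma'$. By Lem.~\ref{lem:sched} and continuity, $\cC\ge\cC^{\rm b}\ge\beta(\alpha)$.

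\emph{Necessity.} Now let $\beta:=\beta(\alpha)$ and $\tau>1$. Put $p=\mu=1$ up to time $1$, and $p(t)=\beta$, $\mu(t)=1/t$ on $(1,\tau]$. Then $1-\pi_T(t)\le(1-\beta T/t)^+$, and
\[
\int_{\beta T}^T\Big(1-\frac{\beta T}t\Big)dt=(1-\beta+\beta\ln\beta)T=\alpha T .
\]
Hence (T2) holds, and \eqref{eq:key} becomes
\[
\frac HR\le\frac{1+\beta\ln\tau}{1+\ln\tau} .
\]
For blind protocols let $\tau\to\infty$, which proves i). For general protocols take $\tau=1/(1-\gamma)$ and $\cB=(1,\tau]$. Then (T1) and (T3) hold, which proves ii).

For iii), let $k:=\ln\frac1{1-\alpha}$. The identity $\beta(1+\ln(1/\beta))=1-\alpha$ gives $\beta\sim(1-\alpha)/k$ as $\alpha\to1$. For $\alpha$ near $1$, Lem.~\ref{lem:single} applies with $a=1-\alpha$ and $b=k(1-\alpha)$. It gives $\cC\le(1+o(1))(1-\alpha)/k$.
\end{proof}

\begin{remark}
Fix the plant and the input channel, and let $\rho=H/R<1$. Suppose we want the loop to be stabilizable for every $\gamma<1$, allowing a different protocol and output alphabet for each $\gamma$. By the proof above, this requires $\alpha\le1-\rho+\rho\ln\rho$. The strict inequality is sufficient once $R\nu_f\ge R_0(\alpha,\rho)$. Output bits therefore cannot make up for the missing ACKs.
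\end{remark}

\section{Light Attacks at One Channel}\label{sec:light}

When $\gamma$ is not close to $1$, the controller can profit from the loss reports that reach it through \eqref{eq:db}. This section determines how much it gains when one of the duty cycles is small.

\subsection{Light attacks at the input channel}

\begin{theorem}\label{th:2}
Consider system \eqref{eq:plant} under As.~\ref{as:1}--\ref{as:4}, with $\alpha\le\gamma$ and $\cC$ as in Def.~\ref{def:C}. Then
\[
\Big(1-4\big(\alpha/\gamma\big)^{1/4}\Big)\sqrt{2\alpha\gamma}\ \le\ 1-\cC(\alpha,\gamma)\ \le\ \sqrt{2\alpha\gamma}+\alpha .
\]
In particular, $1-\cC\sim\sqrt{2\alpha\gamma}$ as $\alpha/\gamma\to0$, uniformly in $\gamma$.
\end{theorem}

The schedule slides a window over the levels, driven by a clock that stops when a word is lost. In uninformed slots the clock is not known. The schedule then slows it down and widens the window to cover all its possible values.

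\begin{lemma}\label{lem:s2}
If $\alpha<2\gamma$ and $\rho:=1-\alpha-\sqrt{2\alpha\gamma}>0$, then $\rho$ is schedulable for $(\alpha,\gamma)$.
\end{lemma}

\begin{proof}
Define
\[
\zeta:=\sqrt{\frac\alpha{2\gamma}}<1,\qquad c:=1-\alpha-\zeta\gamma>0,\qquad d:=\frac\alpha{c\zeta},\qquad\lambda:=\frac{1-e^{-d}}d .
\]
The kernel $k(\phi,\ell):=\mathbf 1\{\lambda\phi<\ell<\lambda e^d\phi\}/(d\ell)$ has integral $1$ in each of its two variables.

Let $s_q:=1$ in informed slots and $s_q:=1-\zeta$ otherwise. With $\phi_0:=2\kappa+(\kappa+1)/\alpha$, define the clock and two bounds on it by
\[
\phi_q:=\phi_0+\sum_{i<q,\ i\notin\cD}s_i,\qquad\phi_q^{\rm hi}:=\phi_0+\sum_{i<q}s_i,\qquad\phi_q^{\rm lo}:=\phi_q^{\rm hi}-\kappa-\alpha q .
\]
The two bounds are known in every slot. By \eqref{eq:fluid}, $\phi_q^{\rm lo}\le\phi_q\le\phi_q^{\rm hi}$ and
\begin{equation}\label{eq:clock}
\phi_q^{\rm lo}\ge\phi_0-2\kappa+cq\ge\frac c\alpha(\kappa+1+\alpha q).
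\end{equation}
Let $w_q^*:=\int_{\phi_q}^{\phi_q+s_q}k(\phi,\cdot)\,d\phi$. In an informed slot use $w_q:=w_q^*$, which has integral $1$. In an uninformed slot use
\[
w_q(\ell):=\frac{1-\zeta}{d\ell}\,\mathbf 1\big\{\lambda\phi_q^{\rm lo}<\ell<\lambda e^d(\phi_q^{\rm hi}+1)\big\}\ \ge\ w_q^*(\ell).
\]
By \eqref{eq:clock}, its integral is
\[
(1-\zeta)\Big(1+\frac1d\ln\frac{\phi_q^{\rm hi}+1}{\phi_q^{\rm lo}}\Big)\le(1-\zeta)\Big(1+\frac\alpha{cd}\Big)=1-\zeta^2\le1 .
\]
At time $n$, level $\ell$ has received at least $\int_{\phi_0}^{\phi_n}k(\phi,\ell)\,d\phi$. This equals $1$ for $\ell_0:=\lambda e^d\phi_0<\ell\le\lambda\phi_n$. Moreover,
\[
\lambda\phi_n\ge(1-d/2)cn=\rho n .
\]
The support condition holds with $\Lambda=2\lambda e^d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
The upper bound on $1-\cC$ follows from Lems.~\ref{lem:sched} and \ref{lem:s2} by continuity.

For the lower bound, let $a:=(\alpha/\gamma)^{1/4}$. Since $\cC\le1$ by Thm.~\ref{th:1}, we may assume $a\le1/4$. Put
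\[
\gamma_1:=\frac\gamma{1+a},\qquad b:=\sqrt{2\alpha/\gamma_1}\le2a^2<a .
\]
The test uses many blackouts, periodic in the variable $\ln t$. Let $\tau:=e^{ka}$ with $k\in\mathbb N$, and divide $0<\ln t\le ka$ into $k$ periods of length $a$. Measuring lengths in $\ln t$, define the test as follows.
\begin{itemize}
\item $\cB$ consists of the last $\gamma_1a$ of each period.
\item $p:=e^{-b}$ on $\cB$, except on the last $\gamma_1b$ of each period. Everywhere else $p:=1$.
\item $\mu:=1$ on $[0,1]$. After that, $d\ln\mu/d\ln t$ equals $-1/\gamma_1$ on $\cB$ and $0$ off $\cB$.
\end{itemize}
Then $t\mu(t)=1$ at the ends of the periods, and $1\le t\mu(t)\le e^a$ on $[1,\tau]$.

It suffices to check (T1) at the end $T$ of a period. There,
\[
\frac{|\cB\cap(0,T]|}T\le\frac{1-e^{-\gamma_1a}}{1-e^{-a}}\le\gamma_1(1+a)=\gamma .
\]
If $p(t)=1$, then $\pi_T(t)=1$. If $p(t)<1$, then $[t,te^{\gamma_1b}]\subset\cB$, and so
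\[
\pi_T(t)=\min\{1,e^{-b}(T/t)^{1/\gamma_1}\}.
\]
This equals $1$ for $T\ge te^{\gamma_1b}$, which proves (T3). Substituting $t=Te^{-s}$ gives (T2):
\[
\int_0^T(1-\pi_T)\le T\int_0^{\gamma_1b}\Big(b-\frac s{\gamma_1}\Big)ds=\frac{\gamma_1b^2}2T=\alpha T .
\]
Finally, $\int\mu\le1+kae^a$ and $\int(1-p)\mu\ge k\gamma_1(a-b)(1-e^{-b})$. Apply Lem.~\ref{lem:test} and let $k\to\infty$ to get
\[
1-\cC\ge e^{-a}\Big(1-\frac ba\Big)\gamma_1(1-e^{-b})\ge(1-a)(1-2a)(1-a^2)\sqrt{\frac{2\alpha\gamma}{1+a}} .
\]
The right side is at least $(1-4a)\sqrt{2\alpha\gamma}$.
\end{proof}

\subsection{Light attacks at the output channel}

A controller that simply discards its uninformed slots loses a fraction $\gamma$ of the rate. The next theorem shows that, to first order, exactly $1/e$ of this loss is unavoidable.

\begin{theorem}\label{th:3}
Consider system \eqref{eq:plant} under As.~\ref{as:1}--\ref{as:4}, with $\alpha+\gamma<1$, $\alpha\ge(1-1/e)\gamma$ and $\cC$ as in Def.~\ref{def:C}. Let $z:=\gamma/(e(1-\alpha))$. Then
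\[
\frac z{1+z}\ \le\ \frac{1-\alpha}{\cC(\alpha,\gamma)}-1\ \le\ W\Big(\frac z{1-ez}\Big).
\]
If $\alpha\le1-1/e$, the left side can be replaced by $z$. In particular, as $z\to0$,
\[
\cC(\alpha,\gamma)=1-\alpha-\frac\gamma e+O\Big(\frac{\gamma^2}{1-\alpha}\Big).
\]
\end{theorem}

The schedule serves the most urgent levels in informed slots. In uninformed slots it serves each level in inverse proportion to the number of arrivals left before that level is due.

\begin{lemma}\label{lem:s3}
Let $\alpha+\gamma<1$ and $g:=\gamma/(1-\alpha-\gamma)$. If $\theta\in(0,1)$ satisfies
\begin{equation}\label{eq:theta}
\theta g<(1-\theta)e^{1/\theta},
\end{equation}
then every $\rho\in(0,\theta(1-\alpha))$ is schedulable for $(\alpha,\gamma)$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ with $(1+\varepsilon)\rho<\theta(1-\alpha)$. We first allow densities of integral $1+\varepsilon$. Let $\tilde\gamma:=\gamma/(1-\alpha)$, so that $g=\tilde\gamma/(1-\tilde\gamma)$, and let $K$ be large.

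\emph{Step 1: The schedule.} We keep a ledger $(f,r,v)$. Here $f(\ell)\in[0,1]$ is the mass recorded as missing at level $\ell$, and $r,v$ are counters. Define
\[
L:=\frac{\tilde\gamma r+K-v}{1-\tilde\gamma},\qquad G(t):=\int_0^{\theta(r+t)}f,\qquad J:=\int_0^L\frac{dG(t)}t .
\]
Initially $r=v=0$ and $f=\mathbf 1\{\ell>\ell_0\}$, where $\ell_0:=\theta K/(1-\tilde\gamma)$. Let $P$ denote the latest booked packet, with $P=0$ before the first booking.
\begin{itemize}
\item \emph{Informed slot.} If every packet booked so far has arrived in an informed slot, book a new one. It is the restriction $P$ of $f$ to the lowest levels, with total mass $1$. Booking replaces $f$ by $f-P$ and $r$ by $r+1$. Whether or not a packet was booked, send $w_q:=P$.
\item \emph{Maximal run of uninformed slots.} Using the ledger at the start of the run, let $\psi(\theta(r+t)):=f(\theta(r+t))/t$ for $0<t\le L$, and $\psi:=0$ elsewhere. Its integral is $J$. Send $w_q:=\psi+\varepsilon P$ throughout the run. Each arrival replaces $f$ by $(f-\psi)^+$ and adds $1$ to both $r$ and $v$.
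\end{itemize}
The ledger can be computed in every informed slot, and hence at the start of every run. So this is a valid schedule.

The counter $r$ is at least the number of arrivals. After $n$ slots we therefore have $r\ge(1-\alpha)n-\kappa$ and $v\le\kappa+\gamma n\le2\kappa+\tilde\gamma r$. It follows that $L\ge K-2\kappa$ at all times.

\emph{Step 2: An invariant.} We show that $G(0)=0$ and $J\le1$ always hold. Both are true initially.

Consider a run after $k$ arrivals. Then $L$ has dropped by $k$. The levels with $t\le k$ have $f=0$, and for $k<t\le L$ the value $f(\theta(r+t))$ has been multiplied by $(t-k)/t$. The new value of $J$ is thus $\int_k^LdG(t)/t\le1$, where $r$, $L$ and $G$ refer to the start of the run.

Now consider a booking. It replaces $L$ by $L+g$ and $G$ by $G_1(t):=(G(t+1)-1)^+$. Both $G$ and $G_1$ are nondecreasing and $\theta$-Lipschitz, so
\[
G_1\le(G-(1-\theta))^+ .
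\]
Hence $G_1$ vanishes on $[0,t_1]$, where $t_1>0$ is the first point with $G(t_1)=1-\theta$. Let $J_1$ be the new value of $J$. If $t_1\ge(L+g)e^{-1/\theta}$, then
\[
J_1\le\theta\Big(\ln\frac{L+g}{t_1}\Big)^+\le1 .
\]
Otherwise $t_1<(L+g)e^{-1/\theta}\le L$. The integral $\int_0^LdG/t=G(L)/L+\int_0^LG(t)t^{-2}dt$ is monotone in $G$. Therefore
\[
J_1\le\int_{t_1}^L\frac{dG(t)}t+\frac{\theta g}L\le1-\frac{1-\theta}{t_1}+\frac{\theta g}L\le1-\frac{(1-\theta)e^{1/\theta}}{L+g}+\frac{\theta g}L .
\]
By \eqref{eq:theta}, this is at most $1$ when $K$ is large. The invariant follows, and with it $\int w_q\le1+\varepsilon$.

\emph{Step 3: Delivery.} All mass removed from $f$ has arrived, except possibly the latest packet $P$. If at least $1/\varepsilon$ uninformed arrivals have followed its booking, then $P$ has been delivered too. If not, consider the ledger just before that booking. All mass removed up to then has arrived, and its counter is at least $r-1-1/\varepsilon$. In both cases the invariant $G(0)=0$ shows that, at time $n$, almost all levels between $\ell_0$ and $\theta((1-\alpha)n-\kappa-1-1/\varepsilon)$ are complete.

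Each increment of $r$ removes mass at most $1$ from $f$, so $P$ vanishes above $\ell_0+r$. Also, $\psi$ vanishes above $\theta(r+L)\le\ell_0+r/(1-\tilde\gamma)$. Since $r\le q+1$, the support condition holds with $\Lambda=2/(1-\tilde\gamma)$.

Finally, replace $w_q(\ell)$ by $w_q((1+\varepsilon)\ell)$, which has integral at most $1$. Since $(1+\varepsilon)\rho<\theta(1-\alpha)$, enlarging $\ell_0$ absorbs the additive constants.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}]
Condition \eqref{eq:theta} is equivalent to $1/\theta-1>W(g/e)$, and $g/e=z/(1-ez)$. The right inequality thus follows from Lems.~\ref{lem:sched} and \ref{lem:s3} by continuity.

For the left inequality, apply Lem.~\ref{lem:single} with
\[
b:=\gamma/e,\qquad a:=\max\{(1-\alpha)(1-\gamma),\,1-\alpha-\gamma/e\}.
\]
The requirement $a\le1-\gamma$ follows from $\alpha\ge(1-1/e)\gamma$. We obtain $(1-\alpha)/\cC-1\ge b/(a+b)$. Since $a\le1-\alpha$, this is at least $z/(1+z)$. If $\alpha\le1-1/e$, then $a+b=1-\alpha$, and it equals $z$. Both bounds in the theorem are $z+O(z^2)$, which gives the expansion.
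\end{proof}

\begin{remark}
The proof of Lem.~\ref{lem:test} uses only that the controller hears nothing while the output channel is attacked. All the necessary conditions therefore remain valid if the sensor measures $x$ and $u$, if the output channel is unquantized, or if explicit ACKs are sent over that channel. They do rely on the attacker's ability to save its budget. We do not claim them when the duration bound is imposed on every time window, as in \cite{DPT}.
\end{remark}

\section{Numerical Example}

The results depend on the plant only through $H$. Table~\ref{tab} evaluates the critical rate $R/H=1/\cC$ from the formulas above. The first two duty cycles are those used for the batch reactor in \cite{Liu}.

\begin{table}[ht]
\centering
\caption{Critical input rate $R/H$}\label{tab}
\begin{tabular}{cccc}
\toprule
$\alpha$ & With ACKs & No ACKs, $\gamma=\alpha$ (Thm.~\ref{th:3}) & No ACKs, $\gamma\to1$ or blind (Thm.~\ref{th:1})\\
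\midrule
$1/18$ & $1.059$ & $[1.0817,\ 1.0827]$ & $1.458$\\
$1/11$ & $1.100$ & $[1.1404,\ 1.1433]$ & $1.653$\\
$1/4$ & $1.333$ & $[1.4968,\ 1.5430]$ & $2.615$\\
\bottomrule
\end{tabular}
\end{table}

In the third column both channels obey the same DoS bounds, but their attacks need not coincide. For the first two rows, Thm.~\ref{th:3} locates the critical rate to within $0.3\%$. The last column shows that long output blackouts are far more costly.

The comparison can also be made at a fixed rate. If $H/R=0.9$, a loop with ACKs tolerates input attacks for up to $10\%$ of the time. By \eqref{eq:law}, an ACK-free loop that must cope with arbitrary $\gamma<1$ tolerates them for less than $0.52\%$ of the time.

\section{Conclusions}

This paper quantified the input data rate needed to stabilize a noise-free linear plant without ACKs, under separate cumulative DoS bounds on the two channels and with a sufficiently large output alphabet. One entropy inequality gave necessary conditions for all deterministic causal protocols. Three schedules matched them for long packets or infrequent attacks. The outcome is the boundary $\alpha=1-\rho+\rho\ln\rho$ for blind protocols and in the limit of heavy output attacks, the loss $\sqrt{2\alpha\gamma}$ for light input attacks, and the additional loss $\gamma/e$ for light output attacks.

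The exact value of $\cC$ at interior points remains open, as does the trade-off when the output rate is also scarce. The protocols rely on exact measurements and a decoder with growing memory. It would be useful to know how closely simpler devices can approach the same limits.

\end{document}
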